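# Subexponential Smoothed Bounds for All Monotone Pivot Rules: Linear Programs and Vertical Complementarity Problems Associated with *K*-Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the simplex method has subexponential smoothed complexity under every pivot rule. Suppose that the constraint data of a linear program with $n$ variables and $m$ constraints lie in $[-1,1]$ and receive independent Gaussian noise of standard deviation $\sigma\le1$. Then the longest sequence of adjacent bases with monotone objective values has expected length at most $m^{O(\sqrt n)}\sigma^{-2}\ln(2/\sigma)$. For a totally unimodular matrix, it suffices to perturb the right-hand side and the objective. We also treat the vertical generalized linear complementarity problem with a *K*-matrix, bounded data and block sizes, and polynomially bounded basis inverses. Under inverse polynomial noise in the constant vector alone, every direct algorithm takes $2^{O(\sqrt n)}$ expected iterations. In the last two settings the square root is best possible: the least-index algorithm can take $2^{\Omega(\sqrt n)}$ iterations from a start chosen after the noise.

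## Keywords

Complementarity Problems, Direct Algorithms, Linear Programming, Simplex Method, Smoothed Analysis, Leontief Model

## 1. Introduction

Let $N$ be an $m\times n$ matrix whose rows are divided into $n$ blocks of sizes $m_1,\dots,m_n$, and let $q\in\mathbb R^m$. The vertical generalized linear complementarity problem of Cottle and Dantzig [1] asks for $w$ and $z$ with

$$w=Nz+q,\qquad w\ge0,\quad z\ge0,\qquad z_j\prod_{i=1}^{m_j}w^j_i=0\quad(j=1,\dots,n).\tag{1}$$

The solution exists and is unique when $N$ is a vertical block *P*-matrix [2]. Ebiefung, Habetler, Kostreva and Szanc [3] extended Murty's least-index method [4] to this case and proved that it is finite. They proposed studying its average number of iterations on random data.

A main application of (1) is the Leontief model with a choice of technology [5], in which $N$ is a vertical block *K*-matrix. There the algorithm of [3] is a dual simplex method. The question of [3] therefore leads to a question about the linear program

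$$\text{maximize } c^tx\quad\text{subject to}\quad Ax\le b,\qquad A\in\mathbb R^{m\times n}.\tag{2}$$

How many pivots can the least-index rule, or any other rule, make on random data?

In the worst case, the number is exponential for Dantzig's rule [6] and for Bland's least-index rule [7]. For square *K*-matrices, every simple principal pivoting rule takes a linear number of steps [8]. For vertical blocks, exponential examples are known from Markov decision processes [9] [10].

Polynomial average-case bounds were obtained by Borgwardt [11], Adler and Megiddo [12], and Todd [13]. Spielman and Teng [14] proved a polynomial smoothed bound, in which arbitrary data receive small random noise. Recent developments are given in [15] [16]. All these results concern parametric rules, such as the shadow vertex rule. Kalai [17] and Matoušek, Sharir and Welzl [18] designed particular randomized rules that are subexponential on every input. We know of no earlier subexponential smoothed bound for Dantzig's rule, Bland's rule or the steepest edge rule on general linear programs.

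For Markov decision processes with a fixed discount factor, Dantzig's and Howard's rules are strongly polynomial [19]. Christ and Yannakakis [20] proved smoothed lower bounds for several rules under undiscounted criteria and perturbations that preserve the structure of the process. Polynomial smoothed bounds are known for particular algorithms on deterministic games [21] [22].

In this paper, we bound all monotone rules at once, from all starting bases. There are three results.

First, suppose that the entries of $A$ and $b$ are independent Gaussians with means in $[-1,1]$ and standard deviation $\sigma\le1$. Then the longest possible run of the primal or dual simplex method has expected length at most

$$m^{O(\sqrt n)}\,\sigma^{-2}\ln(2/\sigma).$$

The same bound holds if $A$ is a fixed totally unimodular matrix and only $b$ and $c$ are perturbed (Theorem 5 and Corollary 6). Thus, for polynomial $m$, no example with $2^{\Omega(n)}$ pivots, for any simplex rule, survives such noise at level $2^{-o(n)}$.

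Second, let $N$ be a vertical block *K*-matrix with entries in $[-1,1]$, bounded block sizes, and basis inverses of norm at most $h$. Let the components of $q$ be independent and bounded, with densities at most $\phi$. Then every direct algorithm takes at most $\phi h\,2^{O(\sqrt n)}$ expected iterations, even if it pivots in several blocks at once (Theorem 8).

Third, we construct such problems, with $h\le n$ and a totally unimodular matrix, on which the algorithm of [3] makes $2^{\Omega(\sqrt n)}$ iterations from a start chosen after the noise (Theorem 11).

The upper bounds follow a principle from the smoothed analysis of local search [23] [24]: a long run with little progress makes many independent linear forms in the data small. A square-root balance also occurs in an analysis of the $k$-means method [25]. In linear programming, the difficulty is that the forms have arbitrary real coefficients and may be almost dependent. We overcome it by showing that few bases have their dual vectors near any one subspace of small dimension. The lower bound uses Lueker's theorem on random subset sums [26].

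Section 2 fixes the notation. Section 3 treats the simplex method, and Section 4 treats direct algorithms and the lower bound. Section 5 discusses what remains open.

## 2. Notation and Definitions

The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm. The letter $C$ denotes an absolute constant, which may change from line to line. In (2) we assume that $m>n\ge1$, that $A$ has rank $n$, and that $c\ne0$. The rows of $A$ are $a_1,\dots,a_m$. We put

$$H=\ln\binom mn,\qquad\text{so that}\qquad \ln m\le H\le\min\{m,\ n\ln m\}.$$

**Definition 1.** A *basis* is a set $B$ of $n$ row indices for which the submatrix $A_B$ is nonsingular. Its *dual vector* $y^B\in\mathbb R^m$ is the solution of $A^ty=c$ that vanishes outside $B$. Its *value* is

$$v(B)=c^tA_B^{-1}b_B=b^ty^B.$$

Two bases are *adjacent* if they have $n-1$ common indices. Note that $y^B$ does not depend on $b$.

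**Definition 2.** A *monotone sequence* is a sequence of distinct bases in which consecutive members are adjacent and the values are nondecreasing throughout or nonincreasing throughout. No feasibility is required. We write $L=L(A,b,c)$ for the largest number of members of such a sequence.

**Definition 3.** Let $\phi\ge1$. A random variable $\xi$ is *admissible* if it has a density bounded by $\phi$ and $\mathbb E\,e^{|\xi|}\le10$. We consider two models.

*Model I.* The entries of $A$ and $b$ are independent and admissible, and $c$ is fixed. We put $\kappa=1$.

*Model II.* The entries of $b$ and $c$ are independent and admissible, and $A$ is fixed. We put $\kappa=\max_B\|A_B\|\cdot\max_B\|A_B^{-1}\|$.

A Gaussian with mean in $[-1,1]$ and standard deviation $\sigma\le1$ is admissible with $\phi=1/\sigma$. If $A$ is totally unimodular, then $\kappa\le n^2$ in Model II.

**Definition 4.** Let $k\ge1$ be an integer and $0<\theta\le1$. The pair $(A,c)$ is $(k,\theta)$-*regular* if, for every basis $B$, at most $k$ indices $i\in B$ satisfy $|y^B_i|\le\theta\|y^B\|$.

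**Definition 5.** An $\varepsilon$-*cluster* is a set of bases that is connected under adjacency and satisfies $|v(B)-v(B')|\le\varepsilon|v(B)|$ for all members $B,B'$.

**Definition 6.** A *representative submatrix* of $N$ is an $n\times n$ matrix whose $j$th row comes from block $j$. The matrix $N$ is a *vertical block P-matrix* if all representative submatrices have positive principal minors. It is a *vertical block K-matrix* if they also have nonpositive off-diagonal entries.

**Definition 7.** For problem (1), write

$$s=\binom zw=\tilde Nz+\tilde q,\qquad \tilde N=\binom IN,\qquad\tilde q=\binom0q.$$

Block $j$ of $s$ consists of $z_j,w^j_1,\dots,w^j_{m_j}$. A *selection* $\pi$ is a set of indices of $s$ containing exactly one from each block. These are the nonbasic variables. The corresponding rows of $\tilde N$, in block order, form a matrix $\tilde N_\pi$.

If $N$ is a vertical block *P*-matrix, then every $\tilde N_\pi$ is a *P*-matrix. Setting the selected variables to zero then determines vectors $z(\pi)$ and $s(\pi)$. We put

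$$G=\sum_{j=1}^n\ln(m_j+1),\qquad h=\max_\pi\|\tilde N_\pi^{-1}\|_\infty .$$

There are $e^G$ selections, and $h\ge1$.

**Definition 8.** For a matrix $U$ with independent rows, let $\operatorname{vol}U=\det(UU^t)^{1/2}$. This is the product of the distances of each row from the span of the preceding rows.

## 3. The Simplex Method

We begin with a standard estimate.

**Lemma 1.** Let $\xi\in\mathbb R^d$ have independent components with densities at most $\phi$, and let $U$ be a fixed $k\times d$ matrix of rank $k$. Then

$$\mathbb P(\|U\xi\|_\infty\le\delta)\le\frac{(2\delta\phi\sqrt d)^k}{\operatorname{vol}U}.$$

**Proof:** By the Cauchy–Binet formula, some $k\times k$ minor $D$ of $U$ satisfies $|D|\ge d^{-k/2}\operatorname{vol}U$. Condition on the components of $\xi$ outside the columns of this minor. The other $k$ components must lie in a set of volume $(2\delta)^k/|D|$, and their joint density is at most $\phi^k$. ∎

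In the rest of this section, $Q=(3m^2)^k$. For a subspace $V\subseteq\mathbb R^m$, let

$$\mathcal B(V)=\Big\{B:\ \operatorname{dist}(y^B,V)\le\tfrac\theta2\|y^B\|\Big\}.$$

**Lemma 2.** If $(A,c)$ is $(k,\theta)$-regular and $\dim V\le k$, then $|\mathcal B(V)|\le Q$.

**Proof:** For $u\in V$, put $S(u)=\{i:|u_i|>\theta/2\}$. This set is determined by which of the $2m$ affine functions $\pm u_i-\theta/2$ are positive at $u$.

Choose one point of $V$ for each pattern that occurs. Subtract a sufficiently small positive constant from all the functions. The patterns at the chosen points do not change, and no function now vanishes at any of them. The points therefore lie in different regions of an arrangement of at most $2m$ hyperplanes in $V$. Hence the number of sets $S(u)$ is at most

$$\sum_{i\le k}\binom{2m}i\le(2m+1)^k.$$

Now let $B\in\mathcal B(V)$, and choose $u\in V$ within distance $\theta/2$ of $y^B/\|y^B\|$. Since $y^B$ vanishes outside $B$, we have $S(u)\subseteq B$. Every index with $|y_i^B|>\theta\|y^B\|$ belongs to $S(u)$, so regularity gives $|B\setminus S(u)|\le k$. Each set $S(u)$ thus accounts for at most $m^k$ bases, and $(2m+1)^km^k\le Q$. ∎

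The next lemma is the main step.

**Lemma 3.** Let $(A,c)$ be fixed and $(k,\theta)$-regular. Let $b$ have independent components with densities at most $\phi$. The probability that $\|b\|_\infty\le R$ and some $\varepsilon$-cluster has more than $Q$ members is at most

$$e^H\left(\frac{Qm^3R\phi\,\varepsilon}{\theta}\right)^k.$$

**Proof:** For bases $B_0,\dots,B_k$, write $V_i=\operatorname{span}\{y^{B_0},\dots,y^{B_i}\}$. Call $(B_0,\dots,B_k)$ a *chain* if, for each $i=1,\dots,k$, the basis $B_i$ lies outside $\mathcal B(V_{i-1})$ and is adjacent to a member of $\mathcal B(V_{i-1})$.

The set of chains does not depend on $b$. There are at most $e^H$ choices for $B_0$. Every basis has at most $n(m-n)\le m^2/4$ neighbors, and $\dim V_{i-1}\le k$. By Lemma 2, there are at most $Qm^2/4$ choices for $B_i$ once its predecessors are fixed. The number of chains is therefore at most

$$e^H(Qm^2/4)^k.\tag{3}$$

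Every connected set of more than $Q$ bases contains a chain. To see this, choose $B_0$ in the set arbitrarily, and suppose that $B_0,\dots,B_{i-1}$ have been chosen. The set meets $\mathcal B(V_{i-1})$, because $B_0$ belongs to both. By Lemma 2, it is not contained in $\mathcal B(V_{i-1})$. Connectedness supplies $B_i$.

Fix a chain, and define

$$u_i=\frac{y^{B_i}-y^{B_0}}{\|y^{B_i}\|}\qquad(i=1,\dots,k).$$

The vectors $y^{B_0},u_1,\dots,u_{i-1}$ lie in $V_{i-1}$. Consequently,

$$\operatorname{dist}\big(u_i,\operatorname{span}\{u_1,\dots,u_{i-1}\}\big)\ge\frac{\operatorname{dist}(y^{B_i},V_{i-1})}{\|y^{B_i}\|}>\frac\theta2 .$$

The matrix $U$ with rows $u_i$ thus has $\operatorname{vol}U\ge(\theta/2)^k$.

If the chain lies in an $\varepsilon$-cluster and $\|b\|_\infty\le R$, then for every $i$,

$$|b^tu_i|=\frac{|v(B_i)-v(B_0)|}{\|y^{B_i}\|}\le\varepsilon\frac{|v(B_i)|}{\|y^{B_i}\|}\le\varepsilon R\sqrt m .$$

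By Lemma 1, these $k$ inequalities hold together with probability at most $(4mR\phi\varepsilon/\theta)^k$. Multiplying by (3) proves the lemma. ∎

**Lemma 4.** Under the hypotheses of Lemma 3, suppose also that $\|y^B\|\le\Gamma\|y^{B'}\|$ for all bases $B,B'$. Let $R\ge1$, $0<p<1$ and $\lambda=(e^H/p)^{1/k}$. With probability at least $1-2p$, either $\|b\|_\infty>R$ or

$$L\le\frac{6Q^2m^3R\phi\lambda}{\theta}\,\ln M,\qquad\text{where}\quad M=\frac{2\Gamma mR\phi e^H}{p}.$$

**Proof:** Put $\varepsilon=\theta/(Qm^3R\phi\lambda)\le1$ and $\delta=pe^{-H}/(2\phi\sqrt m)$. The event in Lemma 3 has probability at most $p$. By Lemma 1, so does the event that $|v(B)|\le\delta\|y^B\|$ for some basis $B$.

Suppose that neither event occurs and that $\|b\|_\infty\le R$. Then

$$\delta\|y^B\|<|v(B)|\le R\sqrt m\,\|y^B\|$$

for all $B$, so any two of the numbers $|v(B)|$ have ratio at most $M$. The positive values can be covered by disjoint intervals of the form $[a,(1+\varepsilon)a)$, whose number is at most

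$$1+\frac{\ln M}{\ln(1+\varepsilon)}\le\frac{3\ln M}\varepsilon .$$

The negative values can be covered in the same way after reflection.

The members of a monotone sequence whose values lie in one interval are consecutive. They form an $\varepsilon$-cluster, so there are at most $Q$ of them. Hence $L\le6Q\varepsilon^{-1}\ln M$. ∎

**Theorem 5.** In Model I and in Model II,

$$\mathbb E\,L\le\kappa\phi^2\ln(2\kappa\phi)\,\exp\big(C\sqrt{H\ln m}\big).$$

**Proof:** Let $0<p<1/5$, and set

$$k=\Big\lceil\sqrt{H/\ln m}\,\Big\rceil+3,\qquad R=\ln\frac{10m^2}p,\qquad\lambda=\Big(\frac{e^H}p\Big)^{1/k},$$

$$\theta=\frac1{2m^4\kappa R\phi\lambda},\qquad\Gamma=\frac{2m^3\kappa R\phi e^H}{p}.$$

Let $\mathcal E$ be the event that all random entries have absolute value at most $R$. There are at most $m^2$ such entries, so $\mathbb P(\mathcal E)\ge1-p$ by Markov's inequality. We show that each of the two hypotheses on $(A,c)$ in Lemma 4 fails, together with $\mathcal E$, with probability at most $p$.

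*Case 1: Model I.* Suppose that $\mathcal E$ holds and regularity fails at $B$. Put $\hat y=y^B/\|y^B\|$. There is a set $J\subseteq B$ of $k+1$ indices with $|\hat y_i|\le\theta$. There is also an index $l\in B$ with $|\hat y_l|\ge n^{-1/2}>\theta$, so $l\notin J$. Let

$$W=\operatorname{span}\big(\{c\}\cup\{a_i:i\in B\setminus(J\cup\{l\})\}\big).$$

This subspace has codimension at least $k+1$. The identity $\sum_i\hat y_ia_i=c/\|y^B\|$ gives

$$\operatorname{dist}(a_l,W)\le\sqrt n\sum_{i\in J}|\hat y_i|\,\|a_i\|\le n^2R\theta .\tag{4}$$

For fixed $(B,J,l)$, the row $a_l$ is independent of $W$. Condition on $W$ and apply Lemma 1 to $k+1$ orthonormal vectors perpendicular to it. Inequality (4) has probability at most $(2n^{5/2}R\phi\theta)^{k+1}$. There are at most $e^Hn^{k+2}$ triples, so the total probability is at most

$$e^H(2m^4R\phi\theta)^{k+1}=e^H\lambda^{-k-1}\le p.$$

For $l\in B$, let $d_{B,l}$ be the distance from $a_l$ to the span of the other rows of $B$. By Lemma 1 and a union bound, all these distances are at least $pe^{-H}/(2n^{3/2}\phi)$, except with probability $p$. Projecting $A^ty^B=c$ onto the normal of that span gives $|y_l^B|\,d_{B,l}\le\|c\|$. On $\mathcal E$ we also have $\|c\|\le nR\|y^B\|$. Therefore

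$$\frac{\|c\|}{nR}\le\|y^B\|\le\frac{2n^2\phi e^H}p\|c\|$$

for all $B$, and the ratio of these bounds is at most $\Gamma$.

*Case 2: Model II.* Here the ratio of any two norms $\|y^B\|$ is always at most $\kappa\le\Gamma$. Fix $B$ and a set $J\subseteq B$ of $k+1$ indices. Then $y_J^B=Uc$, where $U$ consists of $k+1$ rows of $(A_B^t)^{-1}$. All singular values of $U$ are at least $1/\|A_B\|$, so $\operatorname{vol}U\ge\|A_B\|^{-k-1}$.

If $\mathcal E$ holds and $|y_i^B|\le\theta\|y^B\|$ for all $i\in J$, then

$$\|Uc\|_\infty\le\theta\|A_B^{-1}\|R\sqrt n .$$

By Lemma 1, this has probability at most $(2n\kappa R\phi\theta)^{k+1}$. Summing over at most $e^Hn^{k+1}$ pairs $(B,J)$ again gives at most $e^H\lambda^{-k-1}\le p$.

In both cases $b$ is independent of $(A,c)$, so we may condition on $(A,c)$ and apply Lemma 4. With probability at least $1-5p$,

$$L\le12\,Q^2m^7\kappa\phi^2R^2\lambda^2\ln\frac{4m^4\kappa R^2\phi^2e^{2H}}{p^2}.\tag{5}$$

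Since $H\ge\ln m$, we have $4\le k\le5\sqrt{H/\ln m}$. It follows that

$$Q\le e^{20\sqrt{H\ln m}},\qquad\lambda^2\le e^{2\sqrt{H\ln m}}\,p^{-1/2},\qquad H\le m\le e^{\sqrt{H\ln m}} .$$

The right side of (5) is thus at most

$$f(p)=\kappa\phi^2\ln(2\kappa\phi)\,e^{C\sqrt{H\ln m}}\,p^{-1/2}\big(1+\ln(1/p)\big)^3 .$$

We have shown that $\mathbb P(L>f(u/5))\le u$ for $0<u<1$. Integrating the quantiles of $L$ gives $\mathbb E\,L\le\int_0^1f(u/5)\,du$, which proves the theorem. ∎

**Corollary 6.** In either model, the bound of Theorem 5 applies to the expected number of pivots of the primal or dual simplex method, under any pivot rule and from any primal or dual feasible start, respectively. The rule and the start may depend on all the data.

In particular, let the random entries be Gaussians with means in $[-1,1]$ and standard deviation $\sigma\le1$. In Model I, and in Model II with a totally unimodular matrix, the expected number of pivots is at most $m^{C\sqrt n}\sigma^{-2}\ln(2/\sigma)$.

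**Proof:** Almost surely, $c$ is not in the span of any $n-1$ rows. Each $y^B$ then has support exactly $B$, so distinct bases have distinct dual vectors. Since $b$ has a density and is independent of $(A,c)$, their values are almost surely distinct as well.

A simplex run passes through adjacent bases with monotone values. It therefore cannot repeat a basis, and it is a monotone sequence. For the last assertion, use $H\le n\ln m$, $\phi=1/\sigma$ and $\kappa\le n^2$. ∎

## 4. The Direct Algorithm

By a *direct algorithm* for (1) we mean any scheme of the following form.

**Step 1:** Choose a selection $\pi$.

**Step 2:** If $s(\pi)\ge0$, stop. This vector solves (1).

**Step 3:** Choose a nonempty set of negative components of $s(\pi)$, at most one from each block. Let each chosen index replace the member of $\pi$ in its block. Return to Step 2.

The *least-index algorithm* of [3] chooses the first negative component in the first block that has one. Its standard start is $z=0$.

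Our first result holds for every vertical block *P*-matrix. It bounds the number of steps in terms of the distance traveled.

**Theorem 7.** Let $N$ be a vertical block *P*-matrix with entries in $[-1,1]$. Let $q$ have independent components with densities at most $\phi$, where $\phi\ge1$. There is a random variable $Y$ with $\mathbb E\,Y\le27\phi m^3e^{3\sqrt G}$ such that every sequence $\pi_0,\dots,\pi_T$ of distinct selections satisfies

$$T\le Y(1+\ell),\qquad\text{where}\quad\ell=\sum_{t=1}^T\|s(\pi_t)-s(\pi_{t-1})\|_\infty .$$

**Proof:** Let $k=\lceil\sqrt G\rceil+1\ge2$. A *witness* consists of a selection $\rho_0$, distinct indices $l_1,\dots,l_k$ outside $\rho_0$, and selections

$$\rho_i\subseteq\rho_0\cup\{l_1,\dots,l_{i-1}\}\qquad(i=1,\dots,k).$$

Its *size* is $\max_i|s_{l_i}(\rho_i)|$. A selection is determined by its indices outside $\rho_0$. Hence there are at most $e^Gm^k2^{k(k-1)/2}$ witnesses.

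Fix a witness. Row $l_i$ of $\tilde N$ is a linear combination of the rows in $\rho_i$. So there is a row vector $f_i$, supported on $\rho_i\cup\{l_i\}$, whose entry at $l_i$ is $1$ and which satisfies $f_i\tilde N=0$. Then

$$s_{l_i}(\rho_i)=f_i\,s(\rho_i)=f_i\tilde q.$$

Let $F$ have rows $f_1,\dots,f_k$. Its columns $l_1,\dots,l_k$ form a triangular matrix with unit diagonal, so $\operatorname{vol}F\ge1$.

Let $U$ consist of the last $m$ columns of $F$. Then $F\tilde q=Uq$, and $F\tilde N=0$ gives $F=U(-N,\ I)$. Since $\|(-N,\ I)\|\le2m$, we obtain $\operatorname{vol}U\ge(2m)^{-k}$. By Lemma 1, the witness has size at most $\varepsilon$ with probability at most $(4\phi m^{3/2}\varepsilon)^k$.

Let $\varepsilon^*$ be the least size of a witness, or $\infty$ if there are no witnesses. A union bound gives

$$\mathbb P(\varepsilon^*\le\varepsilon)\le(D\varepsilon)^k,\qquad D=4\phi m^{5/2}2^{(k-1)/2}e^{G/k}.$$

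As $k\ge2$, it follows that $\mathbb E(1/\varepsilon^*)\le2D$.

Consider any $2^{k-1}$ consecutive steps of the sequence, beginning at a selection $\rho_0$. They involve more than $2^{k-1}$ selections, so at least $k$ indices outside $\rho_0$ occur. Let $l_1,\dots,l_k$ be the first $k$ to appear, with ties broken arbitrarily. Let $\rho_i$ be the selection immediately before the first appearance of $l_i$. These data form a witness.

The step leaving $\rho_i$ changes $s_{l_i}$ to zero, so it contributes at least $|s_{l_i}(\rho_i)|$ to $\ell$. Thus one of any $2^{k-1}$ consecutive steps contributes at least $\varepsilon^*$, and

$$T\le2^{k-1}(1+\ell/\varepsilon^*).$$

Take $Y=2^{k-1}(1+1/\varepsilon^*)$. Then

$$\mathbb E\,Y\le9\phi m^3\,2^{3(k-1)/2}e^{\sqrt G}\le27\phi m^3e^{3\sqrt G}.\qquad∎$$

**Theorem 8.** Let $N$ be a vertical block *K*-matrix with entries in $[-1,1]$. Let $q$ have independent components in $[-2,2]$ with densities at most $\phi$, where $\phi\ge1$. The largest number of iterations, over all direct algorithms and all starting selections, has expectation at most

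$$135\,\phi\,h\,m^4e^{3\sqrt G}.$$

**Proof:** Each $\tilde N_\pi$ is a *P*-matrix with nonpositive off-diagonal entries. Such a matrix has a nonnegative inverse [27]. If an iteration leads from $\pi$ to $\pi'$, then

$$\tilde N_{\pi'}\big(z(\pi')-z(\pi)\big)=-\big(s_l(\pi)\big)_{l\in\pi'} .$$

The right side is nonnegative and nonzero. Hence $z(\pi')\ge z(\pi)$ and $z(\pi')\ne z(\pi)$, so no selection is repeated.

Every component of $z(\pi)$ lies in $[-2h,2h]$, and

$$\|s(\pi')-s(\pi)\|_\infty\le\sum_j\big(z_j(\pi')-z_j(\pi)\big).$$

Summing over the run gives $1+\ell\le1+4nh\le5mh$. Now apply Theorem 7. ∎

In the Leontief model, a row of block $j$ is the $j$th unit vector minus a nonnegative vector of input coefficients. If these coefficients sum to at most $\beta<1$ in every row, then $h\le1/(1-\beta)$. Read as a discounted Markov decision process with a stopping action, Theorem 8 covers policy iteration under every switching rule.

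We turn to the lower bound. Take an acyclic network with nodes $1,\dots,n$ and a terminal node $0$, and put $z_0=0$. An arc from $j$ to $i$ with *reward* $r$ defines the variable

$$w=z_j-z_i-r$$

in block $j$. The resulting $N$ is a vertical block *K*-matrix with $h\le n$, and $\tilde N$ is totally unimodular. If a selection consists only of arcs, then $z_j$ is the total reward of the selected path from $j$ to $0$.

Exponential least-index runs on networks are known [10]. We use the following explicit one. There are $k$ levels, and level $j$ has nodes $2j-1$ and $2j$.

- For $j<k$, each node of level $j$ has a *left* arc to $2j+1$ and a *right* arc to $2j+2$. At level $k$, both arcs go to $0$.
- Arcs leaving $2j-1$ have reward $0$, and arcs leaving $2j$ have reward $\gamma_j=2^{j-k-1}$.
- The two right arcs of level $k$ receive an additional reward $\gamma_{k+1}=1$.

**Lemma 9.** Let $k\ge3$. Start with the left arcs at level $k$ and the right arcs at all other levels. The least-index algorithm makes $2^{k+1}-2$ pivots. This remains true if a common constant is added to all rewards and each reward is then changed by at most $4^{-k}$, provided that the rewards remain nonnegative.

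**Proof:** The variables $z_j$ are path rewards, so they are never negative. Put $d_j=z_{2j}-z_{2j-1}$ for $j\le k$, and $d_{k+1}=1$. At a node of level $j$, the variable of the unselected arc is $-d_{j+1}$ if the left arc is selected, and $d_{j+1}$ otherwise.

Call a level *settled* if both its nodes select the same side and this variable is positive. Call it *reversed* if they select the same side and the variable is negative. In both cases $d_j=\gamma_j$, whatever happens at higher levels.

Suppose that the levels below $j$ are settled, level $j$ is reversed, and $|d_{j+1}|\ge\gamma_{j+1}$. We show by induction that the algorithm settles levels $1,\dots,j$ in $T_j=2T_{j-1}+2$ pivots within those levels, where $T_0=0$.

The first pivot is at node $2j-1$. It changes $d_j$ from $\gamma_j$ to

$$\gamma_j-|d_{j+1}|\le-\gamma_j.$$

If $j>1$, this reverses level $j-1$ and leaves the lower levels settled. By induction, $T_{j-1}$ pivots follow. The next pivot is at node $2j$ and restores $d_j=\gamma_j$. If $j>1$, level $j-1$ is reversed again, and $T_{j-1}$ further pivots settle it.

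Thus the run has $T_k=2^{k+1}-2$ pivots. Throughout it, $|d_j|\ge\gamma_j\ge2^{-k}$ for every $j$.

A common constant does not affect the arc variables, because all paths from a given level have the same number of arcs. Changes of at most $4^{-k}$ alter each arc variable by at most $2k\,4^{-k}<2^{-k}$. All relevant signs are therefore preserved. ∎

We use Lueker's theorem [26] in the following form. There is an absolute constant $\alpha>0$ such that, for all large $T$, the following holds with probability at least $1-e^{-\alpha T}$: every number in $[-\frac12,\frac12]$ is within $e^{-\alpha T}$ of a subset sum of $T$ independent uniform variables on $[-1,1]$.

**Lemma 10.** Let $T$ be a large multiple of $6$. Let $\xi_0,\xi_1,\xi_1',\dots,\xi_T,\xi_T'$ be independent and uniform on $[-1,1]$. With probability $1-e^{-\Omega(T)}$, one can choose $\eta_t\in\{\xi_t,\xi_t'\}$ so that

$$|\xi_0+\eta_1+\dots+\eta_T|\le e^{-\alpha T/6}.$$

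**Proof:** Put $W=\xi_0+\dots+\xi_T$ and $X_t=\xi_t'-\xi_t$. We need a subset sum of the $X_t$ close to $-W$.

The density of $X_t$ is at least $1/4$ on $[-1,1]$. After enlarging the probability space, we can therefore mark the indices independently with probability $1/2$ so that the marked $X_t$ are independent and uniform on $[-1,1]$. By Hoeffding's inequality and Lueker's theorem, the following hold together with probability $1-e^{-\Omega(T)}$:

- $|W|\le T/100$, and at least $T/3$ indices are marked.
- Among the first $T/6$ marked variables, the positive ones sum to at least $T/100$ and the negative ones to at most $-T/100$.
- The next $T/6$ marked variables satisfy the conclusion of Lueker's theorem.

Add variables of the appropriate sign from the first group until the sum is within $1/2$ of $-W$. This is possible because each has absolute value at most $1$. The second group corrects the remaining error to within $e^{-\alpha T/6}$. ∎

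**Theorem 11.** For every large $n$, there are a vertical block *K*-matrix $N$ of type $(2,\dots,2)$, with $\tilde N$ totally unimodular and $h\le n$, and a vector $\bar q\in[-\frac32,0]^{2n}$ with the following property. Let $0<\sigma\le\frac12$, and obtain $q$ by subtracting independent uniform variables on $[0,\sigma]$ from the components of $\bar q$. With probability $1-o(1)$:

(a) the least-index algorithm makes $2^{\Omega(\sqrt n)}$ iterations from some starting selection, which may depend on $q$;

(b) some direct algorithm makes $2^{\Omega(\sqrt n)}$ iterations from $z=0$.

Moreover, Model II has an instance with a totally unimodular $3n\times n$ matrix and $\phi=2$ in which $L\ge2^{\Omega(\sqrt n)}$ with probability $1-o(1)$.

**Proof:** Start with the network of Lemma 9, and subdivide each of its $4k$ arcs by $T$ new nodes. The first arc of each subdivided path keeps the original reward. Each new node has two parallel arcs of reward $0$ to the next node on its path. Give the new nodes indices greater than $2k$.

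Let $T$ be a fixed multiple of $6k$, large enough that $e^{-\alpha T/6}\le4^{-k}$. There are $2k+4kT=O(k^2)$ nodes, so we may take $k=\Theta(\sqrt n)$. Bring the number of nodes up to $n$ by adding nodes with two arcs of reward $0$ to the terminal node. This defines $N$, and $\bar q$ is the negative of the reward vector.

The perturbation increases each reward by a uniform variable on $[0,\sigma]$. Apply Lemma 10, after centering and scaling, to each subdivided path. With probability at least $1-4ke^{-\Omega(T)}=1-o(1)$, we can select arcs at the new nodes so that the total reward of every such path is within $4^{-k}$ of its original reward plus $(T+1)\sigma/2$. All rewards are almost surely positive.

Use these arcs, the starting arcs of Lemma 9, and arbitrary arcs at the remaining nodes. The least-index algorithm does not pivot at a node of index greater than $2k$ while one of the first $2k$ blocks has a negative variable. During that time, each subdivided path acts as a single arc. By Lemma 9, the algorithm makes at least $2^{k+1}-2$ pivots. This proves (a).

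For (b), start at $z=0$ and process the nodes in reverse topological order. When node $j$ is reached, $z_j=0$ and its successors have nonnegative values. Its desired arc therefore has a negative variable and may be selected. After $n$ pivots we reach the start used in (a), and we continue with the least-index rule.

For the last assertion, take $\sigma=\frac12$ and consider

$$\text{maximize } c^tz\quad\text{subject to}\quad -Nz\le q,\qquad -z\le\xi,$$

where the components of $\xi$ are uniform on $[0,\frac12]$ and those of $c$ are uniform on $[-1,0]$, all independently. This is an instance of Model II with $\phi=2$.

The first $2^{k+1}-1$ selections in (a) consist only of arcs. They are bases of this program with the same basic points, and consecutive ones are adjacent. By the proof of Theorem 8, $z$ increases along them. Since $c\le0$, they form a monotone sequence. ∎

## 5. Discussion and Conclusions

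A small perturbation of the constraint data removes all exponentially long monotone paths from a linear program with polynomially many constraints. The proof uses only adjacency and monotonicity. It therefore applies equally to Dantzig's rule, Bland's rule, steepest edge, random edge, rules with memory, and their dual versions. When $m=O(n)$, the bound in Model I is $\exp(O(\sqrt{n\ln n}))$ even for Gaussian noise as small as $e^{-\sqrt n}$.

For vertical block *K*-matrices with bounded entries and block sizes, and with polynomial $h$ and $\phi$, Theorems 8 and 11 show that the worst smoothed iteration count is $2^{\Theta(\sqrt n)}$. The least-index algorithm attains this order when its start is unrestricted. For totally unimodular programs with $m=O(n)$, the upper and lower bounds differ by a factor $O(\sqrt{\ln n})$ in the exponent.

Three matters are not settled here. Our lower bound leaves the matrix unperturbed, so it does not show that the square root is optimal in Model I. It does not cover the least-index algorithm started at $z=0$, which may be much faster. Finally, for *P*-matrices that are not *K*-matrices, the iterates need not be monotone. Theorem 7 then gives a subexponential bound only when the distance traveled can be bounded separately.
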